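# On regular mixed-order multipliers at minimizers with Hölder growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\varphi(x)$ subject to $g(x)\in D$, where $D$ is closed and semialgebraic, at a local minimizer satisfying a growth condition of some order $\gamma\in\mathbb N$. No constraint qualification is imposed, and Lagrange multipliers need not exist. We show that the minimizer is part of a solution of a finite mixed-order optimality system which is metrically subregular there. The residual of this system bounds the distance to the minimizer linearly. The functions $\varphi$ and $g$ have to be of class $C^{8(e+1)\gamma+3}$, where $e$ depends only on the local structure of $D$. One can take $e=0$ for finite unions of polyhedra and $e=1$ for the semidefinite cone, and in both cases the system is explicit. The linear dependence of the number of derivatives on $\gamma$ cannot be improved. The result covers every strict local minimizer when $\varphi$ and $g$ are analytic. For unions of polyhedra, finite-order versions of strict complementarity and of the second-order sufficient condition hold as well. As a byproduct, Hölder metric subregularity is a constraint qualification for a mixed-order multiplier rule when the data are sufficiently smooth.

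**MSC:** 49J53, 90C30, 90C31, 90C46, 14P10

## 1 Introduction

The Karush–Kuhn–Tucker (KKT) system of the problem

$$
\min_x\{\varphi(x)\mid g(x)\in D\}\tag{P}
$$

serves two purposes. It is a necessary optimality condition, and it is a system from which the minimizer can be determined in a stable way. In nonlinear programming, both are guaranteed by linear independence of the active gradients, strict complementarity, and the second-order sufficient condition, see [11]. Conditions of this type hold after a generic perturbation of a semialgebraic problem [9], but such a perturbation moves the minimizer. For a given degenerate problem, the KKT system may have no solution. If it has one, it may still fail to provide a Lipschitzian error bound, see [16].

Mixed-order conditions restore the first purpose by combining the gradient of $\varphi$ with higher derivatives of $g$. They originate in the theory of 2-regularity and $p$-regularity [1, 2, 23] and were extended to set-valued constraints by Gfrerer [12]. Our starting point is the work of Benko and Mehlitz [4]. From a quadratic penalization, they deduce that a local minimizer is M-stationary, or stationary in terms of a pseudo-coderivative, or asymptotically stationary in a critical direction. Metric pseudo-subregularity removes the last alternative, and the resulting conditions are made explicit for order two. All these multiplier rules rely on a regularity property of the constraints.

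This paper shows that mixed-order conditions can serve both purposes without such a property. Apart from smoothness of the data and semialgebraicity of $D$, we only assume that the feasible point $\bar x$ satisfies

$$
\max\{\varphi(x)-\varphi(\bar x),\ \operatorname{dist}(g(x),D)\}\ \ge\ c\,\|x-\bar x\|^\gamma\tag{G$_\gamma$}
$$

near $\bar x$ for some $c>0$ and $\gamma\in\mathbb N$. In the terminology of [4, Section 4.1], this says that there is no nonzero critical direction of order $(\gamma,\gamma)$.

In Section 3, we insert a polynomial curve into the stationarity conditions of a slightly tilted penalty problem and require finitely many Taylor coefficients to vanish. The base point of the curve is one of the unknowns. The KKT conditions and the second-order equations of [4] appear as leading equations of such systems. We introduce a rank condition and prove that it implies metric subregularity.

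Section 4 contains the main result, Theorem 4.1: under (G$_\gamma$), one of these systems has a solution which is based at $\bar x$ and satisfies the rank condition. The key estimate bounds the inverse Jacobian along the tilted penalty path by a power of the penalty parameter whose exponent does not depend on $\varphi$ or $g$. This independence lets us pass from Taylor polynomials to finitely smooth data. Section 5 treats polyhedral sets in more detail and derives a multiplier rule under Hölder subregularity.

Closely related constructions exist for singular zeros of polynomial and analytic equations. Deflation produces a regular system through rank decisions or from the multiplicity structure, see [7, 13, 14, 19]. Endgames extrapolate the Puiseux series of a homotopy path [20], and [17] gives a superlinear endgame for corank one. In [5], Gauss–Newton steps on truncated series extend a given starting term. The ramification of the central path in semidefinite programming is studied in [3] under strict feasibility. In contrast, our data need not be analytic, $D$ need be neither smooth nor convex, and the regular system is itself an optimality system.

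We borrow several tools. Lemma 2.1 is a variant of known facts on tame families, see [21] and [15, Proposition 6]. The proof of Lemma 2.3(a) follows Kurdyka's proof of the Łojasiewicz gradient inequality [18]. Truncating at twice the order of the singularity is the device behind Tougeron's implicit function theorem [22] and its use for arc spaces [8].

## 2 Notation and preliminaries

### 2.1 Basic notation

Throughout, $\varphi\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ are given, and $D\subset\mathbb R^m$ is nonempty, closed, and semialgebraic. Smoothness is only needed near the point of interest. We call $D$ *polyhedral* if it is a finite union of convex polyhedra.

We write $\nabla\varphi$ for the gradient, $\nabla g$ for the Jacobian, and $\mathbb B_\rho(x)$ for a closed Euclidean ball. For a matrix $M$, we set $\sigma(M):=\min_{\|v\|=1}\|M^\top v\|$. If $\sigma(M)>0$, then $M$ has a right inverse of norm $1/\sigma(M)$. The gradient of a function $h$ on a submanifold $\mathcal N$ is denoted by $\nabla_{\mathcal N}h$. Landau symbols in $t$ refer to $t\downarrow0$. The letters $c$ and $C$ denote positive constants which may change from line to line.

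Let $\widehat N_D$ and $N_D$ be the regular and limiting normal cone mappings. We will use the semialgebraic set

$$
\mathcal G_D:=\{(z,y)\in D\times\mathbb R^m\mid \|y\|=\operatorname{dist}(z+y,D)\}\ \subset\ \operatorname{gph}\widehat N_D .
$$

### 2.2 Fundamentals of semialgebraic geometry

We rely on the following facts, see [6, 24].

- A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.
- For each $j\in\mathbb N$, a semialgebraic set has a finite partition into semialgebraic $C^j$ manifolds on which finitely many given semialgebraic functions are $C^j$ and of constant sign.
- A nonempty semialgebraic set $S$ satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$, and it has the same dimension as its Zariski closure.
- If $\zeta\colon(0,\delta)\to\mathbb R^N$ is bounded and semialgebraic, then $t\mapsto\zeta(t^q)$ extends analytically across $0$ for some $q\in\mathbb N$ (Puiseux's theorem).

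**Lemma 2.1.** *Let $U\subset\mathbb R^N$ be an open ball. Let $\xi\colon U\times(0,\mu_0)\to\mathbb R^{N'}$ be bounded and semialgebraic, and let $\iota$ be a semialgebraic function on the same domain with finitely many values. Then there is a closed semialgebraic set $Z$ with $\dim Z<N$ such that the following holds. Each $p\in U\setminus Z$ admits an open ball $V\ni p$ and $\delta>0$ such that, on $V\times(0,\delta)$, the function $\iota$ is constant, $\xi$ is $C^1$, and $\nabla_p\xi$ is bounded.*

*Proof.* Choose a relatively closed semialgebraic set $S\subset U\times(0,\mu_0)$ with $\dim S\le N$ such that, on each connected component of its complement, $\iota$ is constant, $\xi$ is $C^2$, and all functions $\partial_{p_i}\xi_j$ and $\partial_\mu\partial_{p_i}\xi_j$ have constant sign. The set $Z_1:=\{p\mid(p,0)\in\operatorname{cl}S\}$ has dimension less than $N$, because $Z_1\times\{0\}\subset\operatorname{cl}S\setminus S$.

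For $p\in U\setminus Z_1$, some set $V\times(0,\delta)$ misses $S$. On this set, $\theta_{ij}:=|\partial_{p_i}\xi_j|$ is continuous and monotone in $\mu$. Hence

$$
\ell_{ij}(p):=\lim_{\mu\downarrow0}\theta_{ij}(p,\mu)\in[0,\infty]
$$

defines a semialgebraic function on $U\setminus Z_1$.

Since $\partial_{p_i}\xi_j$ has constant sign, the integral of $\theta_{ij}(\cdot,\mu)$ over a segment in $V$ parallel to the $i$-th axis is at most $2\sup\|\xi\|$. By Fatou's lemma, $\ell_{ij}$ cannot be infinite on a nonempty open set. We can therefore enlarge $Z_1$ to a closed semialgebraic set $Z$ with $\dim Z<N$, outside of which all $\ell_{ij}$ are finite and continuous. Monotonicity gives

$$
\theta_{ij}(p',\mu)\le\max\{\ell_{ij}(p'),\ \theta_{ij}(p',\delta/2)\}\qquad(p'\in V,\ 0<\mu\le\delta/2).
$$

The right-hand side is bounded near any $p\notin Z$, so it remains to shrink $V$ and $\delta$. ∎

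### 2.3 Equations for normal vectors

We need equations which describe $\mathcal G_D$, together with control of their degeneration.

**Definition 2.2.** A *chart of exponent* $e\in\{0,1,2,\dots\}$ consists of

- an $m$-dimensional semialgebraic $C^1$ manifold $\mathcal N\subset\mathcal G_D$,
- a polynomial mapping $G\colon\mathbb R^{2m}\to\mathbb R^m$ which vanishes on $\mathcal N$, and
- a $C^1$ function $h\colon\mathcal N\to(0,\infty)$

such that, for some $c_0>0$,

$$
\sigma(\nabla G)\ge c_0h^e\ \text{ on }\mathcal N,\qquad \|\nabla_{\mathcal N}h\|\ge c_0\ \text{ wherever }h<c_0. \tag{2.1}
$$

We say that $D$ *has exponent $e$ at* $\bar z\in D$ if finitely many such charts cover $\mathcal G_D\cap\mathbb B_1((\bar z,0))$ up to a semialgebraic set of dimension less than $m$.

For an affine subspace $A\subset\mathbb R^m$ with projection $\Pi_A$, let $Q_A$ be the orthogonal projector onto the normal space of $A$. Furthermore, put

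$$
E_A:=\{w\in\mathbb R^m\mid \Pi_A(w)\text{ is a nearest point of $D$ to }w\}.
$$

**Lemma 2.3.** *The following assertions hold.*

*(a) The set $D$ has a finite exponent at each of its points.*

*(b) A polyhedral set has exponent $0$. One can use the mappings $G_A(z,y):=z-\Pi_A(z+y)$, where $A$ runs through the affine hulls of the faces of its polyhedra.*

*(c) The cone of positive semidefinite matrices has exponent $1$. One can use $G(z,y):=zy+yz$.*

*Proof.* (a) Partition $D$ into finitely many semialgebraic $C^2$ manifolds. Then $\mathcal G_D$ lies in the union of their normal bundles, so $\dim\mathcal G_D\le m$. For each $m$-dimensional irreducible component of its Zariski closure, there are $m$ polynomials vanishing on the component whose gradients are independent outside a subset of smaller dimension, see [6, Section 3.3]. Up to a set of dimension less than $m$, the set $\mathcal G_D\cap\mathbb B_1((\bar z,0))$ is thus a finite union of bounded $m$-dimensional semialgebraic $C^1$ manifolds $\mathcal N$. Each comes with a mapping $G$ for which $\tau:=\sigma(\nabla G)$ is positive and $C^1$ on $\mathcal N$.

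We claim that $h:=\tau^{1/e}$ satisfies (2.1) for all large $e$. This is clear if $\inf\tau>0$. Otherwise, $\tau$ attains all small values $\eta>0$. Let $\vartheta(\eta)$ be the infimum of $\|\nabla_{\mathcal N}\tau\|$ on $\{\tau=\eta\}$. Choose a semialgebraic curve $\zeta$ in $\mathcal N$ with

$$
\tau(\zeta(\eta))=\eta,\qquad\|\nabla_{\mathcal N}\tau(\zeta(\eta))\|\le\vartheta(\eta)+\eta .
$$

For large $e$, Puiseux's theorem gives $\|\zeta'(\eta)\|\le C\eta^{1/e-1}$ for small $\eta$. Differentiating $\tau(\zeta(\eta))=\eta$ yields $1\le(\vartheta(\eta)+\eta)\|\zeta'(\eta)\|$. Hence $\vartheta(\eta)\ge\eta^{1-1/e}/(2C)$ for small $\eta$, and so $\|\nabla_{\mathcal N}h\|\ge1/(2Ce)$ wherever $h$ is small.

(b) A nearest point of $D$ to $w$ lies in the relative interior of a face of one of the polyhedra. It equals $\Pi_A(w)$ for the affine hull $A$ of this face. Thus $\mathcal G_D$ is the union of the images of the sets $E_A$ under the isometries $w\mapsto(\Pi_A(w),w-\Pi_A(w))$. Put

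$$
h:=\min\{1,\operatorname{dist}(w,\mathbb R^m\setminus E_A)\}. \tag{2.2}
$$

After removing a set of dimension less than $m$ from $E_A$, we obtain an open semialgebraic set, possibly empty, on which $h$ is positive and $C^1$. Its gradient has norm one wherever $h<1$. Finally, $\nabla G_A=(Q_A,\ Q_A-I)$, so $\sigma(\nabla G_A)=1$.

(c) Here $\mathcal G_D$ is the image of the nonexpansive mapping $w\mapsto(z,y)$, where $z\succeq0$ and $y\preceq0$ are the positive and negative parts of $w=z+y$. Let $h$ be the smallest modulus of an eigenvalue of $w$, which is the distance of $w$ to the singular matrices. Let $\mathcal N$ be the image of a dense open semialgebraic set of nonsingular matrices on which $h$ is $C^1$. Then $\|\nabla_{\mathcal N}h\|\ge1$.

Work in an orthonormal eigenbasis of $w$, with eigenvalues $w_i$. Given a symmetric matrix $M$, set $d_{ij}:=M_{ij}/(|w_i|+|w_j|)$. Then $\nabla G(z,y)(-d,d)=M$ and $\|(-d,d)\|\le\|M\|/h$. Hence $\sigma(\nabla G)\ge h$. ∎

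## 3 Mixed-order optimality systems

### 3.1 Regular mixed-order multipliers

For $(a,b)\in\mathbb R^n\times\mathbb R^m$ and $\mu>0$, consider the tilted penalty function

$$
f_\mu(x):=\mu\varphi(x)+\tfrac12\operatorname{dist}^2(g(x)+\mu^2b,D)-\mu^2\langle a,x\rangle. \tag{3.1}
$$

We substitute $\mu=t^q$ with $q\in\mathbb N$. Given the mapping $G$ of a chart and $\xi=(x,z,y)$, the stationarity conditions for (3.1) lead to

$$
F(\xi,t):=\begin{pmatrix}t^q\nabla\varphi(x)+\nabla g(x)^\top y-t^{2q}a\\ z+y-g(x)-t^{2q}b\\ G(z,y)\end{pmatrix}\in\mathbb R^{n+2m}.
$$

Fix integers $s\ge1$ and $1\le\nu\le2s$, and put $\kappa:=\lfloor2s/\nu\rfloor$. For the rest of this section, we assume that $\varphi$ and $g$ are of class $C^{\kappa+3}$. Let $\mathcal P$ be the space of curves

$$
\xi(t)=\sum_{j=0}^{2s}\xi_jt^j,\qquad \xi_j=(x_j,z_j,y_j),\qquad x_j=0\ \text{ for }0<j<\nu,
$$

equipped with the Euclidean norm of the coefficients.

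The mapping $F$ is polynomial in $(z,y,t)$, and its coefficients are $C^{\kappa+2}$ functions of $x$. Replace these functions by their Taylor polynomials of degree $\kappa$ at $x_0$. Since $x(t)-x_0=O(t^\nu)$ and $\nu(\kappa+1)>2s$, we obtain

$$
F(\xi(t),t)=\sum_{j=0}^{2s}\mathcal F_j(\xi)\,t^j+O(t^{2s+1}). \tag{3.2}
$$

We call $\mathcal F(\xi)=0$, where $\mathcal F:=(\mathcal F_0,\dots,\mathcal F_{2s})$, the *mixed-order system*. The unknown $x_0$ enters only through $g(x_0)$ and the derivatives of $\varphi$ and $g$ at $x_0$ of orders $1,\dots,\kappa+1$. Each $\mathcal F_j$ is a polynomial in these quantities and the remaining unknowns. In particular, $\mathcal F$ is of class $C^2$.

For $d\in\mathcal P$, we also have

$$
\nabla_\xi F(\xi(t),t)\,d(t)=\sum_{j=0}^{2s}\big(\nabla\mathcal F_j(\xi)d\big)\,t^j+O(t^{2s+1}). \tag{3.3}
$$

Indeed, differentiate the Taylor polynomial used for (3.2) in direction $d$. The nonconstant part of the $x$-component of $d$, which is $O(t^\nu)$, gets multiplied by the Taylor polynomial of $\nabla_xF$ of degree $\kappa-1$. All other parts of $d$ get multiplied by the Taylor polynomial of $\nabla_\xi F$ of degree $\kappa$. In both cases, the error is $O(t^{\nu(\kappa+1)})$.

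**Definition 3.1.** Let $\bar x$ be feasible for (P). A curve $\bar\xi=(x(\cdot),z(\cdot),y(\cdot))\in\mathcal P$ with $\bar\xi(0)=(\bar x,g(\bar x),0)$ is a *regular mixed-order multiplier* at $\bar x$ if

(a) $\mathcal F(\bar\xi)=0$,

(b) $\operatorname{dist}((z(t),y(t)),\mathcal G_D)=O(t^{2s+1})$, and

(c) $J(t):=\nabla_\xi F(\bar\xi(t),t)$ is invertible for small $t>0$, with $\|J(t)^{-1}\|=O(t^{-s})$.

**Remark 3.2.** Condition (c) is a rank condition. It holds if and only if no polynomial $d$ with $d(0)\ne0$ satisfies $J(t)d(t)=O(t^{s+1})$. To see this, replace $J$ by its Taylor polynomial of degree $s$, which affects neither property, and pass to the Smith normal form over convergent power series.

For $q=1$, conditions (a) and (b) contain $\nabla\varphi(\bar x)+\nabla g(\bar x)^\top y_1=0$ and $y_1\in N_D(g(\bar x))$, which is M-stationarity. For $q=3$, $\nu=1$, $s\ge2$, and $y_1=0$, they contain

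$$
\begin{gathered}
\nabla g(\bar x)^\top y_2=0,\qquad \nabla\varphi(\bar x)+\nabla^2\langle y_2,g\rangle(\bar x)x_1+\nabla g(\bar x)^\top y_3=0,\\
z_1=\nabla g(\bar x)x_1,\qquad z_2=\nabla g(\bar x)x_2+\tfrac12\nabla^2g(\bar x)[x_1,x_1]-y_2 .
\end{gathered}
$$

Up to scaling, these are the equations from [4, Section 4.3], with direction $x_1$ and multipliers $y_2$ and $y_3$.

### 3.2 Metric subregularity

**Theorem 3.3.** *Let $\bar\xi$ be a regular mixed-order multiplier at $\bar x$, and set $K:=\ker\nabla\mathcal F(\bar\xi)$. Then each curve in $K$ is divisible by $t^{s+1}$, and $\mathcal F$ vanishes on $\bar\xi+K$. Moreover, there are a closed ball $\mathcal U\subset\mathcal P$ around $\bar\xi$ and $C>0$ such that*

$$
\operatorname{dist}(\xi,\bar\xi+K)\le C\|\mathcal F(\xi)\|\qquad(\xi\in\mathcal U).
$$

*In particular, $\mathcal F$ is metrically subregular at $\bar\xi$, and all $\xi\in\mathcal U$ satisfy*

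$$
\|x_0-\bar x\|\le C\|\mathcal F(\xi)\|,\qquad \|\xi_j-\bar\xi_j\|\le C\|\mathcal F(\xi)\|\quad(0\le j\le s). \tag{3.4}
$$

*Proof.* Let $d\in K$. By (3.3), $J(t)d(t)=O(t^{2s+1})$, so Definition 3.1(c) gives $d(t)=O(t^{s+1})$. Consequently,

$$
F(\bar\xi(t)+d(t),t)=F(\bar\xi(t),t)+J(t)d(t)+O(t^{2s+2})=O(t^{2s+1}).
$$

This means $\mathcal F(\bar\xi+d)=0$.

Choose $\alpha>0$ with $\|\nabla\mathcal F(\bar\xi)\eta\|\ge2\alpha\|\eta\|$ for all $\eta\in K^\perp$. Choose $\mathcal U$ so small that $\|\nabla\mathcal F-\nabla\mathcal F(\bar\xi)\|\le\alpha$ on it. For $\xi\in\mathcal U$, let $\xi'\in\mathcal U$ be its projection onto $\bar\xi+K$, and put $\eta:=\xi-\xi'\in K^\perp$. Since $\mathcal F(\xi')=0$, we find

$$
\|\mathcal F(\xi)\|=\Big\|\int_0^1\nabla\mathcal F(\xi'+\theta\eta)\eta\,d\theta\Big\|\ge\alpha\|\eta\|.
$$

Finally, (3.4) holds because all elements of $\bar\xi+K$ share their coefficients of order at most $s$. ∎

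**Corollary 3.4.** *In the setting of Theorem 3.3, there is $C>0$ such that the following assertions hold.*

*(a) Let $(\tilde\varphi,\tilde g)$ differ from $(\varphi,g)$ by at most $\delta\le1$ in the $C^{\kappa+1}$ norm on $\{x_0\mid\xi\in\mathcal U\}$, and let $\tilde{\mathcal F}$ be the associated system. Then each minimizer $\tilde\xi$ of $\|\tilde{\mathcal F}\|$ over $\mathcal U$ satisfies $\|\tilde x_0-\bar x\|\le C\delta$.*

*(b) The Levenberg–Marquardt method for $\mathcal F(\xi)=0$ with regularization parameter $\|\mathcal F(\xi)\|^2$, started sufficiently close to $\bar\xi$, terminates at or converges Q-quadratically to a solution with base point $\bar x$.*

*Proof.* For (a), note that $\|\tilde{\mathcal F}-\mathcal F\|\le C\delta$ on $\mathcal U$. Hence $\|\mathcal F(\tilde\xi)\|\le\|\tilde{\mathcal F}(\bar\xi)\|+C\delta\le2C\delta$, and (3.4) applies.

For (b), we use the following result from [10], which refines [25]. If a $C^1$ mapping with locally Lipschitzian derivative is metrically subregular at a zero, then this method, started close to that zero, stays nearby and converges Q-quadratically to a zero. By Theorem 3.3, nearby zeros have base point $\bar x$. ∎

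Assertion (a) recovers the minimizer of the unperturbed problem from inexact data. The perturbed problem itself may be infeasible.

## 4 Existence of regular mixed-order multipliers

We now state the main result.

**Theorem 4.1.** *Let $\bar x$ be a feasible point of (P) which satisfies (G$_\gamma$). Let $D$ have exponent $e$ at $g(\bar x)$, and fix associated charts. Set*

$$
k:=8(e+1)\gamma+1,
$$

*and assume that $\varphi$ and $g$ are of class $C^{k+2}$. Then, for each $(a,b)$ in an open subset of full measure of the open unit ball of $\mathbb R^{n+m}$, there are one of the charts and an integer $1\le q\le k^{n+m}(\deg G)^m$ such that the mixed-order system with*

$$
s:=2(e+1)q,\qquad \nu:=\lceil q/(2\gamma)\rceil
$$

*has a regular mixed-order multiplier at $\bar x$. This system contains derivatives of $\varphi$ and $g$ of order at most $k$, and the conclusions of Theorem 3.3 and Corollary 3.4 hold for it.*

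*Proof.* For any $q$, we have $2s/\nu\le8(e+1)\gamma$, that is, $\kappa+1\le k$. The last sentence therefore follows from the existence statement.

We may assume $\bar x=0$ and $\varphi(0)=0$. Let $\hat\varphi$ and $\hat g$ be the Taylor polynomials of degree $k$ at $0$, and let $\hat F$ be the associated version of $F$. Since $k\ge\gamma$, the pair $(\hat\varphi,\hat g)$ satisfies (G$_\gamma$) on some ball $\mathbb B_\varepsilon(0)$. Let $U$ be the open unit ball of $\mathbb R^{n+m}$, and write $p=(a,b)$.

**Step 1: the penalty path.** For $p\in U$ and $\mu\in(0,1)$, minimize

$$
\mu\hat\varphi(x)+\tfrac12\|\hat g(x)+\mu^2b-z\|^2-\mu^2\langle a,x\rangle
$$

over $(x,z)\in\mathbb B_\varepsilon(0)\times D$. A minimizer exists by coercivity in $z$. Select one semialgebraically, and put

$$
y:=\hat g(x)+\mu^2b-z,\qquad \xi(p,\mu):=(x,z,y).
$$

Optimality with respect to $z$ gives $(z,y)\in\mathcal G_D$.

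Comparison with the point $(0,g(0))$ yields $\mu\hat\varphi(x)+\frac12\|y\|^2\le C\mu^2$. Thus $\hat\varphi(x)\le C\mu$. Since $\hat\varphi$ is bounded on $\mathbb B_\varepsilon(0)$, we also get $\|y\|\le C\mu^{1/2}$, and so $\operatorname{dist}(\hat g(x),D)\le C\mu^{1/2}$. The growth condition now implies

$$
\|x\|\le C\mu^{1/(2\gamma)}, \tag{4.1}
$$

uniformly in $p$. Hence there is $\mu_0>0$ such that $\|x\|<\varepsilon$ and $(z,y)\in\mathbb B_1((g(0),0))$ whenever $\mu<\mu_0$. Fermat's rule and the definition of $y$ give

$$
\Psi_\mu(\xi(p,\mu))=\mu^2p,\qquad
\Psi_\mu(x,z,y):=\begin{pmatrix}\mu\nabla\hat\varphi(x)+\nabla\hat g(x)^\top y\\ z+y-\hat g(x)\end{pmatrix}. \tag{4.2}
$$

Let $L>0$ be a uniform bound for $\|\nabla\Psi_\mu(\xi(p,\mu))\|$.

**Step 2: the path lies in one chart.** Let $\iota(p,\mu)$ be the index of the first chart containing $(z,y)$, and set $\iota(p,\mu):=0$ if there is none. Apply Lemma 2.1, and fix $p\in U\setminus Z$ together with the associated $V$ and $\delta$. Differentiating (4.2) on $V\times(0,\delta)$, we obtain

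$$
\nabla\Psi_\mu(\xi)\,\nabla_p\xi=\mu^2I,\qquad \frac{\mu^2}{L}\|v\|\le\|\nabla_p\xi\,v\|\le C\|v\|\quad(v\in\mathbb R^{n+m}). \tag{4.3}
$$

In particular, $\xi(V,\mu)$ has dimension $n+m$. If the constant value of $\iota$ were $0$, this set would lie in the product of $\mathbb R^n$ and a set of dimension less than $m$, which is impossible. So there is a chart $(\mathcal N,G,h)$ such that $\xi$ maps $V\times(0,\delta)$ into $\mathbb R^n\times\mathcal N$. By (4.3), $\nabla_p\xi$ is an isomorphism onto the tangent space of this manifold.

**Step 3: a lower bound for $h$.** Fix $\mu<\delta$. Let $u(p')$ be the value of $h$ at the $(z,y)$-component of $\xi(p',\mu)$. By Step 2, each unit tangent vector of $\mathbb R^n\times\mathcal N$ has a preimage under $\nabla_p\xi$ of norm at most $L/\mu^2$. Together with (2.1), this shows

$$
\|\nabla u\|\ge c_0\mu^2/L\qquad\text{wherever }u<c_0 .
$$

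Choose $\rho>0$, independent of $\mu$, with $\mathbb B_\rho(p)\subset V$. Put $\lambda:=c_0\mu^2/(2L)$, and let $p'$ minimize $u+\lambda\|\cdot-p\|$ over $\mathbb B_\rho(p)$. If $p'$ is a boundary point, then $u(p)\ge\lambda\rho$. Otherwise $\|\nabla u(p')\|\le\lambda$, which forces $u(p)\ge u(p')\ge c_0$. In both cases,

$$
u(p)\ge c\mu^2 \tag{4.4}
$$

with $c$ independent of $\mu$. By (2.1), $\sigma(\nabla G)\ge c\mu^{2e}$ along the path $\xi(p,\cdot)$.

**Step 4: the inverse Jacobian.** Regard $G$ as a function of $\xi$, and evaluate all derivatives at $\xi(p,\mu)$. Given $(v_1,v_2)\in\mathbb R^{n+m}\times\mathbb R^m$, Step 3 provides $d'$ with

$$
\nabla G\,d'=v_2,\qquad\|d'\|\le C\mu^{-2e}\|v_2\|.
$$

Put $d'':=\mu^{-2}\nabla_p\xi\,(v_1-\nabla\Psi_\mu d')$. Since $G\circ\xi=0$ on $V\times(0,\delta)$, we have $\nabla G\,d''=0$. By (4.3), $\nabla\Psi_\mu(d'+d'')=v_1$. Thus the square matrix $\nabla(\Psi_\mu,G)$ is invertible, and

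$$
\big\|\nabla(\Psi_\mu,G)(\xi(p,\mu))^{-1}\big\|\le C\mu^{-2(e+1)}. \tag{4.5}
$$

The exponent in (4.5) does not depend on the polynomials $\hat\varphi$ and $\hat g$ or on their degree.

**Step 5: Puiseux expansion.** Let $q\in\mathbb N$ be minimal such that $\hat\xi(t):=\xi(p,t^q)$ extends analytically across $0$. Then $\hat\xi(0)=(0,g(0),0)$, and

$$
\hat F(\hat\xi(t),t)=0,\qquad\|\nabla_\xi\hat F(\hat\xi(t),t)^{-1}\|=O(t^{-s}). \tag{4.6}
$$

By (4.1), the $x$-component of $\hat\xi$ is $O(t^\nu)$.

The identity in (4.6) extends to small complex $t$, and the determinant of the Jacobian does not vanish for small complex $t\neq0$. By minimality of $q$, the curves $\hat\xi(\omega t)$ with $\omega^q=1$ are pairwise distinct. Since $\hat F$ depends on $t$ only through $t^q$, these curves provide $q$ distinct nonsingular complex zeros of $\hat F(\cdot,t)$ for small $t>0$. The first $n+m$ components of $\hat F(\cdot,t)$ have degree at most $k$. Bézout's theorem gives $q\le k^{n+m}(\deg G)^m$.

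**Step 6: return to the original data.** Let $\bar\xi\in\mathcal P$ be the Taylor polynomial of $\hat\xi$ of degree $2s$. It satisfies Definition 3.1(b), because the $(z,y)$-component of $\hat\xi(t)$ lies in $\mathcal G_D$ for small $t>0$.

For bounded $(z,y,t)$, Taylor's theorem gives

$$
F-\hat F=O(\|x\|^k),\qquad\nabla_\xi F-\nabla_\xi\hat F=O(\|x\|^{k-1}).
$$

Our choice of $k$ ensures $\nu(k-1)\ge4(e+1)q=2s$, and hence $\nu k\ge2s+1$. Consequently,

$$
F(\bar\xi(t),t)=O(t^{2s+1}),\qquad J(t)=\nabla_\xi\hat F(\hat\xi(t),t)+O(t^{2s}).
$$

The first relation is Definition 3.1(a). The second one, (4.6), and a Neumann series give Definition 3.1(c). ∎

Note that $(a,b)$ can be drawn at random without knowing $\bar x$. It only enters the equations of order at least $2q$, and the base point of the multiplier is the exact minimizer of (P).

**Corollary 4.2.** *If $\varphi$ and $g$ are real analytic, then the conclusions of Theorem 4.1 hold, with some $\gamma$, at every strict local minimizer of (P).*

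*Proof.* The left-hand side of (G$_\gamma$) is continuous and subanalytic, and it is positive on a punctured neighborhood of $\bar x$. The Łojasiewicz inequality, see [24], bounds it from below by $c\|x-\bar x\|^\gamma$ for some $\gamma\in\mathbb N$. A finite exponent $e$ exists by Lemma 2.3(a). ∎

For instance, Corollary 4.2 applies to each semidefinite program $\min\{\langle v,x\rangle\mid g(x)\succeq0\}$ with affine $g$ and a unique solution, using $G(z,y)=zy+yz$. Slater's condition, dual attainment, and strict complementarity are not required.

**Example 4.3.** Minimize $-x$ subject to $x^2\le0$. There is no KKT multiplier at $\bar x=0$. Take $G(z,y)=z$, $q=3$, and $\nu=1$. After eliminating $z$ and $y$, the first four equations read

$$
2x_0^3=0,\quad 6x_0^2x_1=0,\quad 6x_0x_1^2+6x_0^2x_2=0,\quad 2x_1^3+12x_0x_1x_2+6x_0^2x_3=1 .
$$

They give $x_0=0$ and $x_1=2^{-1/3}$. The third equation has a nonzero derivative with respect to $x_0$ there, which yields the first estimate in (3.4). In contrast, relaxing the constraint to $x^2\le\delta$ moves the minimizer by $\sqrt\delta$.

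The next example shows that the number of derivatives has to grow linearly with $\gamma$.

**Example 4.4.** For $\gamma\ge2$, minimize $-x$ subject to $x^\gamma=0$, so that (G$_\gamma$) holds at $\bar x=0$. Consider any locally Lipschitzian system in auxiliary unknowns and in the quantities

$$
\varphi'(x),\dots,\varphi^{(j)}(x),\ g(x),\dots,g^{(j)}(x),\qquad j\le\gamma-2,
$$

which has a solution with $x=0$. If only $x$ is varied, these quantities change by $O(x^2)$, and so does the residual. Hence no estimate of type (3.4) is possible without derivatives of order at least $\gamma-1$.

## 5 Applications

### 5.1 Polyhedral constraints

For polyhedral sets, we also obtain strict complementarity and positive definiteness, both to a finite order.

**Theorem 5.1.** *Let $D$ be polyhedral, equipped with the charts from Lemma 2.3(b).*

*(a) Under the assumptions of Theorem 4.1 with $e=0$, the multiplier $\bar\xi=(x(\cdot),z(\cdot),y(\cdot))$, associated with $G=G_A$, can be chosen such that, for some $c>0$ and all small $t>0$,*

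$$
\mathbb B_{ct^{2q}}(z(t)+y(t))\subset E_A, \tag{5.1}
$$

$$
H(t):=t^q\nabla^2\varphi(x(t))+\nabla^2\langle y(t),g\rangle(x(t))+\nabla g(x(t))^\top Q_A\nabla g(x(t))\ \succeq\ ct^{2q}I. \tag{5.2}
$$

*(b) Conversely, in the setting of Section 3.1 with $G=G_A$ and $s=2q$, let $\bar\xi$ satisfy $\mathcal F(\bar\xi)=0$, (5.1), and (5.2). Then, for small $t>0$, the function $f_{t^q}$ from (3.1) has a strict local minimizer within distance $O(t^{2q+1})$ of $x(t)$.*

*Proof.* Let $f^A_\mu$ be the smooth function obtained from (3.1) by replacing $D$ with $A$. It agrees with $f_\mu$ near any point $x$ with $g(x)+\mu^2b\in\operatorname{int}E_A$.

(a) We first consider the data $(\hat\varphi,\hat g)$ and the curve $\hat\xi$ from the proof of Theorem 4.1. For this curve, (5.1) follows from (2.2) and (4.4). Its $x$-component is therefore a local minimizer of $f^A_{t^q}$ for these data, so the Hessian $\hat H(t)$ is positive semidefinite.

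For $d\in\mathbb R^n$, the matrix $\nabla_\xi\hat F$ maps $(d,(I-Q_A)\nabla\hat g\,d,Q_A\nabla\hat g\,d)$ to $(\hat H(t)d,0,0)$. By (4.6), $\|d\|\le Ct^{-2q}\|\hat H(t)d\|$, which gives (5.2) for $\hat H$. As in Step 6, the passage to $(\varphi,g)$ and $\bar\xi$ changes $z+y$ and the Hessian by $O(t^{4q})$. Both conditions persist with a smaller $c$.

(b) The second and third blocks of the system give

$$
z(t)+y(t)=w(t)+O(t^{4q+1}),\qquad y(t)=w(t)-\Pi_A(w(t))+O(t^{4q+1}),
$$

where $w(t):=g(x(t))+t^{2q}b$. Together with the first block, this yields

$$
\nabla f^A_{t^q}(x(t))=O(t^{4q+1}),\qquad\nabla^2f^A_{t^q}(x(t))=H(t)+O(t^{4q+1}).
$$

Consider $T_t(d):=d-H(t)^{-1}\nabla f^A_{t^q}(x(t)+d)$. By (5.2), $\|T_t(0)\|\le C_1t^{2q+1}$ for some $C_1>0$. On the ball of radius $2C_1t^{2q+1}$, we have $\|\nabla T_t\|=O(t)$. For small $t$, the mapping $T_t$ is thus a contraction of this ball and has a fixed point $d_t$.

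At $x(t)+d_t$, the gradient of $f^A_{t^q}$ vanishes, and its Hessian $H(t)+O(t^{2q+1})$ is positive definite. By (5.1), $f^A_{t^q}=f_{t^q}$ near this point. ∎

Conditions (5.1) and (5.2) depend only on Taylor coefficients of order at most $2q$. Call a scalar polynomial *positive to order $2q$* if its first nonzero coefficient is positive and has index at most $2q$. With $w=z+y$, condition (5.1) takes the following forms.

- **Inequality constraints.** Let $D=\mathbb R^m_-$ and $A=\{z\mid z_i=0,\ i\in I\}$. Then (5.1) says that $w_i$ for $i\in I$ and $-w_i$ for $i\notin I$ are positive to order $2q$.
- **Complementarity constraints.** For a factor $(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+)$ of $D$, the corresponding factor of $A$ is $\mathbb R\times\{0\}$, $\{0\}\times\mathbb R$, or $\{0\}$. Then (5.1) requires both entries of $(w_1,w_1-w_2)$, $(w_2,w_2-w_1)$, or $(-w_1,-w_2)$, respectively, to be positive to order $2q$.

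### 5.2 Hölder subregularity as a constraint qualification

We now allow minimizers which are not strict. Suppose that, for some $\beta\in\mathbb N$ and all $x$ near $\bar x$,

$$
\operatorname{dist}(x,g^{-1}(D))\le C\operatorname{dist}(g(x),D)^{1/\beta}. \tag{5.3}
$$

Metric pseudo-subregularity of order $\beta$, as used in [4, 12], means

$$
\|x-\bar x\|^{\beta-1}\operatorname{dist}(x,g^{-1}(D))\le C\operatorname{dist}(g(x),D).
$$

It implies (5.3), since $\operatorname{dist}(x,g^{-1}(D))\le\|x-\bar x\|$. The constraint $x_2^2=0$ in $\mathbb R^2$ satisfies (5.3) with $\beta=2$ but is not pseudo-subregular of any order.

**Corollary 5.2.** *Let $\bar x$ be a local minimizer of (P) at which (5.3) holds. Let $D$ have exponent $e$ at $g(\bar x)$, and let $\varphi$ and $g$ be of class $C^{16(e+1)\beta+3}$. Then there are $q\in\mathbb N$ and a polynomial curve $(x(\cdot),z(\cdot),y(\cdot))$ of degree at most $q$, starting at $(\bar x,g(\bar x),0)$, such that*

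$$
\begin{aligned}
t^q\nabla\varphi(\bar x)+\nabla g(x(t))^\top y(t)&=O(t^{q+1}),\\
g(x(t))-z(t)-y(t)&=O(t^{q+1}),\\
\operatorname{dist}\big((z(t),y(t)),\operatorname{gph}\widehat N_D\big)&=O(t^{q+1}).
\end{aligned} \tag{5.4}
$$

*Moreover, $x(t)-\bar x=O(t^{q/(4\beta)})$, so (5.4) involves derivatives of $g$ at $\bar x$ of order at most $4\beta+1$.*

*Conversely, let $\varphi$ and $g$ be $C^1$, and let $\varphi$ and the set $\Gamma:=\{(x,v)\mid g(x)-v\in D\}$ be convex. Then each feasible point $\bar x$ which admits a curve satisfying (5.4) and starting at $(\bar x,g(\bar x),0)$ is a global minimizer.*

*Proof.* Local optimality, Lipschitz continuity of $\varphi$, and (5.3) give

$$
\varphi(x)-\varphi(\bar x)\ge-C\operatorname{dist}(g(x),D)^{1/\beta}
$$

near $\bar x$. Put $\tilde\varphi:=\varphi+\|\cdot-\bar x\|^2$. For each $x$ near $\bar x$, we then have

$$
\tilde\varphi(x)-\tilde\varphi(\bar x)\ge\tfrac12\|x-\bar x\|^2\qquad\text{or}\qquad\operatorname{dist}(g(x),D)\ge(2C)^{-\beta}\|x-\bar x\|^{2\beta}.
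$$

Thus $\tilde\varphi$ satisfies (G$_\gamma$) with $\gamma=2\beta$. Apply Theorem 4.1 and truncate the multiplier at degree $q$. Since $\nabla\tilde\varphi(x(t))=\nabla\varphi(\bar x)+O(t)$ and $2q\ge q+1$, we obtain (5.4). The bound on $x(t)-\bar x$ follows from $\nu\ge q/(4\beta)$.

For the converse, choose $(z_t,y_t)\in\operatorname{gph}\widehat N_D$ within distance $O(t^{q+1})$ of $(z(t),y(t))$. Then $(\nabla g(x(t))^\top y_t,-y_t)$ is a regular normal to $\Gamma$ at $(x(t),g(x(t))-z_t)$. If $x'$ is feasible, then $(x',0)\in\Gamma$, and convexity of $\Gamma$ yields

$$
\langle\nabla g(x(t))^\top y_t,\,x'-x(t)\rangle\le-\langle y_t,g(x(t))-z_t\rangle=-\|y_t\|^2+O(t^{q+1}).
$$

Hence $t^q\langle\nabla\varphi(\bar x),x'-x(t)\rangle\ge-Ct^{q+1}$. Dividing by $t^q$ and letting $t\downarrow0$ gives $\langle\nabla\varphi(\bar x),x'-\bar x\rangle\ge0$. Convexity of $\varphi$ completes the proof. ∎

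Compared with the explicit conditions in [4], Corollary 5.2 holds for all orders and under a weaker qualification condition. It requires more smoothness of the data and a semialgebraic set $D$.

## 6 Concluding remarks

For a semialgebraic constraint set and sufficiently smooth data, each minimizer with Hölder growth solves a metrically subregular mixed-order optimality system. For a fixed set $D$ and point $g(\bar x)$, the number of derivatives involved is linear in the growth order and independent of the number of variables.

Our results have some limitations. The bound on $q$, and hence on the size of the system, is exponential in the dimensions. Corollary 3.4 is local in the space of curves: it presupposes a suitable chart, the integers $q$ and $\nu$, and a starting curve, and we have not given a procedure for finding them. For nonconvex problems, we do not claim that the conditions are sufficient for optimality. Finally, Example 4.4 leaves a constant factor between the necessary and the sufficient number of derivatives. It would be interesting to close this gap and to decide whether semidefinite programs admit regular optimality systems of polynomial size.
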